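# Ties and Simplices in the Minimum Volume Ellipsoid: the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n$ Gaussian observations in fixed dimension $p\ge2$ and $k/n\to\gamma\in(0,1)$, the smallest ellipsoid covering $k$ observations has exactly $j$ of them on its boundary with probability of exact order $n^{j-p(p+3)/2}$, for $p+1\le j\le p(p+3)/2$. A search through all simplices of observations therefore rarely finds it. The location and shape found by this search are asymptotically equivalent to the exact ones if $p\le4$. If $p\ge5$ they converge at a slower rate, with a different limit law.

## 1 Introduction

The Minimum Volume Ellipsoid estimator (MVE) of Rousseeuw (1985) is a standard high breakdown estimator of location and scatter. Vandev and Neykov (1993) obtained it as the Gaussian case of LME($k$), which minimizes the $k$-th smallest negative log density, and proved that these log densities are $(p+1)$-full. In their Section 4.1 they note that $p+1$ values tie at the optimum, and they identify the MVE with the smallest ellipsoid around the corresponding simplex. This last step, on which the equivalence of LME($k$) and MVE does not depend, requires that there be no further ties. John (1948) allows up to
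$$D=p(p+3)/2 .$$
The same simplices are the trial values of the $(p+1)$-subset algorithm of Rousseeuw and Leroy (1987). How many observations really tie, and what is lost by assuming that the number is $p+1$?

Gruber (1988) showed that a typical convex body, in the sense of Baire category, has $D$ contact points with its minimal ellipsoid. Henze and Klatt (2026) studied the support points of the smallest ball covering a whole random sample. Neither involves trimming, which makes the problem nonconvex. Davies (1992) proved that the exact MVE converges at the rate $n^{-1/3}$. The subset algorithm is known to be inexact, and its finite-sample performance was examined by Cook, Hawkins and Weisberg (1993) and Croux and Haesbroeck (1997). Hawkins and Olive (2002) studied the effect of using few subsets in regression. We know of no earlier result on the law of the number of ties, or on the rate of the MVE search when all subsets are used.

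In section 3 we find the order of the probability of every possible number of ties, for a Gaussian sample in fixed dimension with a fixed proportion trimmed. The simplex description holds with probability of order $n^{-(p-1)(p+2)/2}$. In section 4 we show that, after rescaling, simplices still give the right location and shape to first order if and only if $p\le4$.

## 2 Definitions and notations

Throughout, $p\ge2$ is fixed, $k/n\to\gamma\in(0,1)$ and $n$ is large. By affine equivariance we take $x_1,\dots,x_n$ independent with the standard normal law $P$ and density $\phi$. Their empirical law is $P_n$. Unless otherwise stated, positive constants $c,C$ depend only on $p$ and $\gamma$, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$. A quantity is *negligible* if it is $O(\exp(-n^c))$. We write $B$ for the unit ball, $\mathbb S$ for the unit sphere and $\sigma$ for the uniform probability on $\mathbb S$.

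Every ellipsoid has the form
$$E(\theta,r)=\{x:(x-\mu)'e^{V}(x-\mu)\le r^2\},\qquad\theta=(\mu,V),$$
with $V$ symmetric of trace zero. The location and shape parameter $\theta$ has dimension $D-1$. Let $r_n(\theta)$ be the least $r$ for which $E(\theta,r)$ covers $k$ observations.

**Definition 1.** The MVE is $E(\hat\theta,r_n(\hat\theta))$, where $\hat\theta$ minimizes $r_n$. The number of observations on its boundary, which is the number of ties in LME($k$), is denoted by $N_n$.

**Definition 2.** For a finite set $y$, let $\mathcal L(y)$ be the unique smallest ellipsoid containing it. We assign volume zero if $y$ lies in a hyperplane. We call $y$ a *basis* if deleting any of its points decreases $\operatorname{vol}\mathcal L(y)$.

**Definition 3.** For a set $J$ of $p+1$ indices, let $\theta_J$ be the parameter of $\mathcal L(x_i:i\in J)$. Thus $\mu$ is the mean of these points and $e^{-V}$ is proportional to their covariance matrix. The *exhaustive $(p+1)$-subset estimator* $\tilde\theta$ minimizes $r_n$ over all $\theta_J$.

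We use John's theorem in the following form. Put $\Psi(u)=(u',1)'(u',1)$. A finite $y\subset B$ has $\mathcal L(y)=B$ if and only if $\operatorname{diag}(I/p,1)$ is a nonnegative combination of the $\Psi(u)$, $u\in y\cap\mathbb S$. The matrices $\Psi(u)$, $u\in\mathbb S$, span a space of dimension $D$. Hence a basis lies on the boundary of its ellipsoid and has between $p+1$ and $D$ points.

For a Vapnik–Chervonenkis (VC) class of sets, such as the ellipsoids, any law $Q$ and its empirical law $Q_m$ satisfy
$$(1)\qquad\Pr\big(\sqrt m\,\sup|Q_m-Q|>x\big)\le Ce^{-x^2},$$
where $C$ depends only on the VC index (van der Vaart and Wellner 1996, Theorem 2.14.9).

Let $B_n=\rho B$ be the ball with $P(B_n)=k/n$, let $\rho_*=\lim\rho$, and let $\phi_\rho$ be the value of $\phi$ on the boundary of $B_n$. With $\Lambda(E)=\int_{E\triangle B_n}|\phi-\phi_\rho|$ we have
$$(2)\qquad\phi_\rho(\operatorname{vol}E-\operatorname{vol}B_n)=P(E)-P(B_n)+\Lambda(E).$$
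To first order the radial function of $E(\theta,r)$ is $r+\mu'u-\rho\,u'Vu/2$. Integration in polar coordinates gives, as $n\to\infty$, $\theta\to0$ and $r-\rho\to0$,
$$(3)\qquad\Lambda(E(\theta,r))=(\beta+o(1))\big(\|\theta\|^2+p(r-\rho)^2\big),\qquad\|\theta\|^2:=|\mu|^2+\frac{\rho_*^2\operatorname{tr}V^2}{2(p+2)},$$
with a constant $\beta>0$. Outside any neighbourhood of $B_n$ the function $\Lambda$ is bounded away from zero, because $\Lambda\to0$ forces $\operatorname{vol}(E\triangle B_n)\to0$.

## 3 Basic Result

**THEOREM 1.** For a Gaussian sample with fixed $p\ge2$ and $k/n\to\gamma\in(0,1)$,
$$\Pr(N_n=j)\asymp n^{j-D},\qquad j=p+1,\dots,D.$$

In the plane, for example, there are five ties with probability tending to one. Four ties have probability of order $n^{-1}$, and three have probability of order $n^{-2}$.

We do not estimate directly the probability that a given ellipsoid is optimal. We show that its order does not depend on the contact points, and then use the fact that exactly one ellipsoid is optimal. A similar use of the position of an extremum appears in Molchan (1999). We need four lemmas.

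**LEMMA 1.** (a) For $p+1\le j\le D$, the bases of size $j$ form a nonempty open subset of $(\mathbb R^p)^j$.

(b) Almost surely the MVE is unique, covers exactly $k$ observations, and equals $\mathcal L(y)$ for a basis $y$ consisting of all the observations on its boundary.

*Proof:* (a) Openness follows from the continuity of $\operatorname{vol}\mathcal L$. We construct inductively bases whose matrices $\Psi(u_i)$ are linearly independent, starting from a simplex.

Let $u$ be such a basis of size $j<D$, normalized so that $\mathcal L(u)=B$. All its coefficients in John's condition are positive. Choose $v\in\mathbb S$ with $\Psi(v)$ outside the span of the $\Psi(u_i)$. By independence, John's condition fails when any $u_i$ is deleted from $(u,v)$, so this deletion decreases the volume. For small $\varepsilon>0$ the same holds for $(u,(1+\varepsilon)v)$, and now deleting the last point decreases the volume too. Linear independence is preserved.

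(b) Almost surely no further observation lies on the boundary of the ellipsoid of a basis of observations.

Distinct bases also have distinct volumes. To see this, let $x$ belong to a basis $y$ and not to another one, and fix the other observations. Move $x$ outwards along a ray from a point of the convex hull of $y\setminus\{x\}$. Among positions at which $y$ is a basis, an earlier one is interior to the ellipsoid of a later one. So the volume is strictly increasing, and each ray contains at most one position giving equal volumes.

Any MVE is the ellipsoid of a basis among the points it covers, which gives uniqueness. If it covered more than $k$ points, deleting a point of the basis would give a smaller ellipsoid covering at least $k$. **Q.E.D.**

Put $\delta=n^{-1/7}$ and $\mathcal E_n=\{E(\theta,r):\|\theta\|+|r-\rho|\le\delta\}$.

**LEMMA 2.** The probability that the MVE is not in $\mathcal E_n$ is negligible.

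*Proof:* By (1), outside a negligible event $|P_n-P|\le n^{-1/3}$ on all ellipsoids. The MVE $E$ then has $\operatorname{vol}E\le\operatorname{vol}B_n+Cn^{-1/3}$ and $P(E)\ge P(B_n)-n^{-1/3}$. By (2), $\Lambda(E)\le Cn^{-1/3}$. By (3), $\|\hat\theta\|+|r_n(\hat\theta)-\rho|\le Cn^{-1/6}$. **Q.E.D.**

The next lemma is the main step. It says that a bounded head start over all competitors changes the probability of optimality by a bounded factor. The usual change of measure for moving a barrier loses an unbounded factor (compare Aurzada and Dereich 2013). We avoid this by an iteration over scales, modelled on the hole-filling argument of Widman (1971).

Let $\Pi$ be a Poisson process on $\mathbb S\times[-2^L,2^L]$ with intensity $\sigma(du)\,dt$. For a continuous function $h$ on $\mathbb S$, with supremum norm $|h|_\infty$, put
$$Z(h)=\Pi\{h(u)<t<0\}-\Pi\{0<t\le h(u)\}=\Pi\{t<0\}-\Pi\{t\le h(u)\}.$$
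Fix $c_0\in(0,1]$ and a finite partition of $\mathbb S$ into *cells* of positive measure. Let $\mathcal H$ be a family of such functions satisfying:

- (H1) $\int h\,d\sigma\le0$ for every $h$;
- (H2) every $h$ is at most $-c_0|h|_\infty$ throughout some cell;
- (H3) the sets $\{t\le h(u)\}$ form a VC class.

In our application $\mathcal H$ is indexed by ellipsoids, and measurability causes no difficulty.

**LEMMA 3.** Let $W$ be a nonrandom function on $\mathcal H$ with $W(h)=0$ whenever $|h|_\infty\le2^L$. For $s\ge0$ let $A_s$ be the event that $Z(h)+W(h)\ge-s$ for all $h\in\mathcal H$. Then
$$\Pr(A_s)\le C\Pr(A_0)+C\exp(-2^{cL}).$$
The constants depend only on $s$, $c_0$, the partition and the VC index.

*Proof:* Block $0$ is $\{|t|\le1\}$, and block $\ell$ is $\{2^{\ell-1}<|t|\le2^\ell\}$ for $1\le\ell\le L$. Let $Z_\ell$ be the contribution of block $\ell$ to $Z$, and put
$$\Delta_\ell=\sup_h|Z_\ell(h)-\mathbb EZ_\ell(h)|,\qquad X_\ell=\min(2^{-\ell}\Delta_\ell^2,\Delta_\ell),$$
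$$S_m=\sum_{\ell\le m}X_\ell,\qquad Y_m=2^{-m}\Big(\sum_{\ell\le m}\Delta_\ell\Big)^2 .$$
Let block $\ell$ contain $n_\ell$ points, with mean $\lambda_\ell\le2^{\ell+1}$. Applying (1) given $n_\ell$, we get
$$\Delta_\ell\le2\big(\sqrt{n_\ell}\,\xi+|n_\ell-\lambda_\ell|\big)\le2\big(\sqrt{\lambda_\ell}\,\xi+\xi^2+2|n_\ell-\lambda_\ell|\big),$$
where $\Pr(\xi>x)\le Ce^{-x^2}$. Together with Bernstein's inequality for $n_\ell$, this gives $\mathbb Ee^{cX_\ell}\le2$ for some $c$. The blocks are independent, so
$$(4)\qquad\Pr(S_m>x)\le2^{m+1}e^{-cx}.$$
We can also fix $K\ge1$ with $\Pr(\Delta_\ell>K2^{\ell/2})\le1/10$ for all $\ell$.

*Step 1: replacing the first blocks.* Put $M_m=\sum_{\ell\le m}\mathbb EZ_\ell$ and $W_m=W+\sum_{\ell>m}Z_\ell$. For $0\le m\le L$ and an integer $y\ge1$, let $F_{m,y}$ be the event that
$$W_m(h)+M_m(h)\ge-s-\sqrt{2^my}\qquad\text{for all }h.$$
It depends only on the blocks beyond $m$, and it contains $A_s\cap\{Y_m\le y\}$. We claim that
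$$(5)\qquad\Pr(F_{m,y})\le e^{C(m+y)}\Pr(A_0).$$

Let $R$ be the event that, for all $h$,
$$\sum_{\ell\le m}Z_\ell(h)\ge\begin{cases}0,&|h|_\infty\le2^m,\\ M_m(h)+s+\sqrt{2^my},&|h|_\infty>2^m.\end{cases}$$
It is independent of $F_{m,y}$. Since $W_m(h)=0$ in the first case, $R\cap F_{m,y}\subset A_0$. So it suffices to prove $\Pr(R)\ge e^{-C(m+y)}$.

Put $b_\ell=8K2^{\ell/2}$ for $\ell<m$ and $b_m=8K2^{m/2}+s+\sqrt{2^my}$. Consider the boxes $\omega\times(-c_02^\ell,-c_02^{\ell-1})$, where $\omega$ is a cell and $0\le\ell\le m$. Let $\Pi'$ be an independent Poisson process on these boxes, with constant intensity and mean $2b_\ell$ on each. With probability at least $e^{-C(m+1)}$ all of the following hold:

- $\Delta_\ell\le K2^{\ell/2}$ for all $\ell\le m$;
- $\Pi$ has no point with $0<t\le1$;
- $\Pi'$ has at least $b_\ell$ points in every box of level $\ell$, for all $\ell\le m$.

Then $\Pi+\Pi'$ satisfies $R$, as we check in three cases. If $|h|_\infty\le1$, there is no negative contribution. If $2^\ell<|h|_\infty\le2^{\ell+1}$ with $\ell<m$, then $\Pi$ contributes at least
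$$-\int h\,d\sigma-K\sum_{i\le\ell+1}2^{i/2}\ge-b_\ell$$
by (H1), while $\Pi'$ contributes at least $b_\ell$ by (H2). If $|h|_\infty>2^m$, the first blocks of $\Pi$ contribute at least $M_m(h)-4K2^{m/2}$, and $\Pi'$ contributes at least $b_m$.

Let $f$ be the intensity of $\Pi'$. The density of the law of $\Pi+\Pi'$ with respect to that of $\Pi$ has second moment $\exp\int f^2$, and
$$\int f^2\le C\sum_{\ell\le m}2^{-\ell}b_\ell^2\le C(m+y).$$
The Cauchy–Schwarz inequality now gives $\Pr(R)\ge e^{-C(m+y)}$, and (5) follows.

*Step 2: an inequality at every scale.* The variable $S_m$ is independent of $F_{m,y}$. By (4) and (5), for a large constant $C_1$,
$$\Pr\big(A_s,\ Y_m\le y,\ S_m>C_1(m+y)\big)\le e^{-(m+y)}\Pr(A_0).$$
Sum over $m$ and $y$. After removing from $A_s$ an event of probability at most $\Pr(A_0)$, we have
$$(6)\qquad S_m\le C_1(m+1+Y_m)\qquad\text{for all }m\le L.$$

*Step 3: descent.* Assume (6). Since $\Delta_\ell\le2^{\ell/2}X_\ell^{1/2}+X_\ell$, the Cauchy–Schwarz inequality gives
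$$Y_m\le8\sum_{\ell\le m}2^{(\ell-m)/2}X_\ell+2^{1-m}S_m^2 .$$
Fix an integer $w$ with $16C_12^{-w/2}\le1/2$. If $m\ge w$ and $S_m\le2^m/(4C_1)$, the quadratic term can be absorbed in the left side of (6). Splitting the sum at $m-w$, we obtain
$$S_{m-w}\le S_m\le2C_1(m+1)+\tfrac12S_{m-w}+16C_1(S_m-S_{m-w}).$$
Hence $S_{m-w}\le\kappa S_m+m+1$, where $\kappa=16C_1/(16C_1+\frac12)<1$.

Choose $\eta\in(0,1)$ with $\kappa2^{\eta w}<1$. There is then a constant $m_*\ge w$ such that, for $m\ge m_*$, the bound $S_m\le2^{\eta m}$ implies $S_{m-w}\le2^{\eta(m-w)}$. So $S_L\le2^{\eta L}$ implies $X_0\le2^{\eta m_*}$, and therefore $Y_0\le y_*$ for a constant integer $y_*$. Altogether
$$\Pr(A_s)\le\Pr(A_0)+\Pr(S_L>2^{\eta L})+\Pr(F_{0,y_*}).$$
Apply (4) and (5) to the last two terms. **Q.E.D.**

Now fix $E\in\mathcal E_n$. A *competitor* is an $F\in\mathcal E_n$ with $F\ne E$ and $\operatorname{vol}F\le\operatorname{vol}E$. Take independent *inner* points from $P(\cdot\mid E)$ and $n-k$ independent *outer* points from $P(\cdot\mid E^c)$. Let $\mathrm{In}_i(F)$ count those of the first $i$ inner points that $F$ misses, and let $\mathrm{Out}(F)$ count the outer points that $F$ covers. Put
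$$q_s(E)=\Pr\big(\mathrm{In}_{k-D}(F)-\mathrm{Out}(F)\ge-s\ \text{ for all competitors }F\big).$$

**LEMMA 4.** Uniformly in $E\in\mathcal E_n$, $q_D(E)$ is at most $Cq_0(E)$ plus a negligible term.

*Proof:* Write $E=gB$, with an affine map $g$ within $O(\delta)$ of $z\mapsto\rho z$. Use the coordinates
$$z=g^{-1}x,\qquad u=z/|z|,\qquad t=a(|z|-1),$$
where $a=n\rho^p\phi_\rho\operatorname{area}(\mathbb S)$. For a competitor $F$, let $r_F$ be the radial function of $g^{-1}F$ and put $h_F=a(r_F-1)$.

We check the hypotheses of Lemma 3. Condition (H3) holds because the sets are ellipsoids. Condition (H1) follows from $\int r_F^p\,d\sigma\le1$ and Jensen's inequality.

For (H2), write $g^{-1}F=\{z:z'Sz-2b'z\le1\}$ with $(S,b)=(I,0)+O(\delta)$. This set contains a translate of $\{z'Sz\le1\}$, so $\det S\ge1$ and $\operatorname{tr}S\ge p$. Thus $Q(u)=u'Su-2b'u-1$ has nonnegative mean on $\mathbb S$. By compactness, every polynomial of degree at most two with nonnegative mean on $\mathbb S$ has maximum at least $c|Q|_\infty$ and Lipschitz constant at most $C|Q|_\infty$. So for a fine enough partition, depending only on $p$, we have $Q\ge c|Q|_\infty/2$ on some cell. The mean value theorem along rays shows that $Q(u)$ equals $1-r_F(u)$ times a factor in $[1,3]$. This proves (H2).

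Choose $L$ with $2^L\le n^{1/20}<2^{L+1}$, and call $\{|t|\le2^L\}$ the *shell*. Points in the *reservoirs* $\{|z|\le\frac12\}$ and $\{|z|\ge2\}$ never contribute to $\mathrm{In}$ or $\mathrm{Out}$. Condition on the labels and positions of the points that lie in neither the shell nor a reservoir. Their contribution to $\mathrm{In}_{k-D}-\mathrm{Out}$ is a function $W(h_F)$ as in Lemma 3. It remains to compare the points in the shell with $\Pi$.

The $M$ remaining inner points are independent, with law $P(\cdot\mid U)$, where $U$ is the union of the inner reservoir and the inner half of the shell. By Hoeffding's inequality, $M=nP(U)(1+O(\delta))$ outside a negligible event. On the shell, $nP$ has density $1+O(\delta)$ with respect to $\sigma(du)\,dt$. Therefore, at a configuration of $i$ points in the inner half of the shell, the ratio of the conditional binomial density to the Poisson density is
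$$\exp O\big(\delta(i+2^L)+(i+2^L)^2/n\big).$$
This tends to one uniformly for $i\le n^{1/10}$, and larger $i$ have negligible probability under both laws. The same holds, independently, for the outer points.

So the conditional and Poisson probabilities of any event agree within a factor of two, up to negligible terms. Apply Lemma 3 with $s=D$ and average over the conditioning. **Q.E.D.**

*Proof (of the theorem):* Call a basis $y$ of observations *admissible* if $E=\mathcal L(y)$ belongs to $\mathcal E_n$, covers exactly $k$ observations, and has no competitor covering $k$ or more. Almost surely there is at most one admissible basis. Let $p_j$ be the probability that there is one of size $j$. By Lemmas 1 and 2, $p_j-\Pr(N_n=j)$ is negligible.

We use a decomposition of Blaschke–Petkantschin type. The affine maps whose linear part is lower triangular with positive diagonal form a group, which acts simply transitively on ellipsoids. A basis of size $j$ is uniquely $y=gu$, with $g$ in this group and $u$ a basis with $\mathcal L(u)=B$. The measure $(\det g)^{-j}dy$ is invariant under the group. By uniqueness of the left Haar measure $dg$,
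$$dy=(\det g)^j\,dg\,\nu_j(du)$$
for some measure $\nu_j$. This measure is finite, because the bases with $g$ in a compact set form a bounded set. It is nonzero by Lemma 1(a).

Write $E=gB$ and $\pi_n(E)=\binom nkP(E)^k(1-P(E))^{n-k}\le1$. Since $\binom nj\binom{n-j}{k-j}=\binom nk\binom kj$,
$$(7)\qquad p_j=\binom kj\int_{E\in\mathcal E_n}\int\pi_n(E)\,Q_j(g,u)\prod_{i=1}^j\frac{\phi(gu_i)\det g}{P(E)}\ \nu_j(du)\,dg .$$
Here $Q_j(g,u)$ is the probability that every competitor $F$ satisfies
$$\mathrm{In}_{k-j}(F)-\mathrm{Out}(F)+\#\{i:gu_i\notin F\}\ge1 .$$
The last count is at least one, since $E$ is the unique smallest ellipsoid containing $gu$, and it is at most $j$. Also $0\le\mathrm{In}_{k-j}-\mathrm{In}_{k-D}\le D-j$. Hence
$$q_0(E)\le Q_j(g,u)\le q_D(E).$$

The product in (7) is bounded above and away from zero, and $\mathcal E_n$ has bounded Haar measure. Put $\mathcal I_n=\int_{\mathcal E_n}\pi_n(E)q_0(E)\,dg$, which does not depend on $j$. By Lemma 4,
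$$cn^j\mathcal I_n\le p_j\le Cn^j\mathcal I_n+\text{a negligible term}.$$
Since $\sum_{j\le D}p_j\to1$, we must have $\mathcal I_n\asymp n^{-D}$. Thus $p_j\asymp n^{j-D}$. **Q.E.D.**

The argument determines the order only. We have not proved that $n^{D-j}\Pr(N_n=j)$ converges.

## 4 The Exhaustive $(p+1)$-Subset Estimator

### 4.1 Exact agreement with the MVE

**COROLLARY.** Under the assumptions of Theorem 1, $\Pr(\tilde\theta=\hat\theta)\asymp n^{-(p-1)(p+2)/2}$.

*Proof:* If $N_n=p+1$, then $\hat\theta$ is one of the $\theta_J$, so $\tilde\theta=\hat\theta$. Conversely, let $\hat\theta=\theta_J$. If the MVE were a proper rescaling of the ellipsoid of $J$, two observations outside $J$ would lie on the same rescaling of it. This has probability zero. So the MVE is the ellipsoid of $J$, and $N_n=p+1$. Finally, $D-p-1=(p-1)(p+2)/2$. **Q.E.D.**

### 4.2 Asymptotic agreement with the MVE

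The mean and the scatter matrix of $p+1$ observations are independent, with a normal and a Wishart density. So $\theta_J$ has a density $f$ that is continuous and positive at $0$. Put
$$\alpha=\frac{p+1}{D-1}=\frac{2(p+1)}{p^2+3p-2},\qquad\lambda=\frac{f(0)\operatorname{vol}\{\|\theta\|\le1\}}{(p+1)!}.$$
Then $\alpha>1/3$ for $p\le4$ and $\alpha<1/3$ for $p\ge5$.

**THEOREM 2.** Let the sample be standard normal, with $p$ fixed and $k/n\to\gamma\in(0,1)$.

(a) If $2\le p\le4$, then $n^{1/3}(\tilde\theta-\hat\theta)\to0$ in probability.

(b) If $p\ge5$, then $n^\alpha\tilde\theta$ converges in law to a vector $\zeta$ that is spherically symmetric for the norm $\|\cdot\|$ and satisfies $\Pr(\|\zeta\|>x)=\exp(-\lambda x^{D-1})$.

For instance, the rate is $n^{-6/19}$ for $p=5$ and $n^{-11/64}$ for $p=10$, although every subset has been examined. The proof rests on the following lemma, which is a Poisson limit of the kind introduced by Silverman and Brown (1978).

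**LEMMA 5.** Let $\varepsilon=\varepsilon_n\to0$, let $K$ be a bounded Borel set of positive volume, and put $T=\#\{J:\theta_J\in\varepsilon K\}$. If $\varepsilon n^\alpha\to\infty$, then $\Pr(T=0)\to0$. If $\varepsilon=n^{-\alpha}$, then $T$ is asymptotically Poisson with mean $f(0)\operatorname{vol}K/(p+1)!$.

*Proof:* Constants may depend on $K$. We have $\mathbb ET\sim n^{p+1}\varepsilon^{D-1}f(0)\operatorname{vol}K/(p+1)!$.

Let $J=\{1,\dots,p+1\}$ and $s=|x_1|$. If $\theta_J\in\varepsilon K$, the points of $J$ are within $C\varepsilon(1+s)$ of the vertices of a regular simplex centred at $0$. Given $i$ vertices of such a simplex, the next one ranges over a sphere of codimension $\min(i+1,p)$, which is a point if $i=p$. This sphere depends on the given vertices in a Lipschitz way.

So, given $x_1,\dots,x_i$, the point $x_{i+1}$ must fall in a set of volume at most $C(1+s)^p\varepsilon^{\min(i+1,p)}$. On this set $\phi\le Ce^{-s^2/4}$. Since $\sum_{i=1}^p\min(i+1,p)=D-1$, we obtain for $1\le m\le p$
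$$\Pr(\theta_J\in\varepsilon K\mid x_1,\dots,x_m)\le C\varepsilon^{D-1-e_m},\qquad e_m=\frac{m(m+1)}2-1 .$$
Sum the joint probabilities over the pairs $J,J'$ that share exactly $m$ indices. The result is at most
$$C(\mathbb ET)^2n^{-m}\varepsilon^{-e_m}\le C(\mathbb ET)^2n^{\alpha e_m-m}.$$
This is $o((\mathbb ET)^2)$, because
$$\frac{e_m}m\le\frac{p+1}2-\frac1p<\frac{p+2}2-\frac2{p+1}=\frac1\alpha .$$

Disjoint index sets give independent events, so Chebyshev's inequality proves the first claim. For the second, Theorem 1 of Arratia, Goldstein and Gordon (1989) bounds the distance to the Poisson law by a constant times two sums over overlapping pairs. One is the sum of joint probabilities just estimated. The other is the sum of products of probabilities, which is $O(1/n)$. **Q.E.D.**

*Proof (of the theorem):* Put $E_\theta=E(\theta,r_n(\theta))$ and $G_n(E)=(P_n-P)(E)-(P_n-P)(B_n)$. Both estimators minimize
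$$H_n(\theta)=\phi_\rho(\operatorname{vol}E_\theta-\operatorname{vol}B_n)+(P_n-P)(B_n)$$
over their respective ranges. Almost surely no quadric contains $D+1$ observations, so $P_n(E_\theta)=P(B_n)+O(1/n)$. By (2), uniformly in $\theta$,
$$(8)\qquad H_n(\theta)=\Lambda(E_\theta)-G_n(E_\theta)+O(1/n).$$
By (1), (2) and (3), uniformly for small $\theta$,
$$(9)\qquad r_n(\theta)-\rho=O(\|\theta\|^2)+O_P(n^{-1/2}).$$

The ellipsoids within distance $\varepsilon$ of $B_n$ differ from it only inside a shell of probability $O(\varepsilon)$. They form a VC class, so the supremum of $|G_n|$ over them has mean $O(\sqrt{\varepsilon/n})$. Lemma 4.1 of Kim and Pollard (1990) turns this into
$$|G_n(E(\theta,r))|\le\eta\big(\|\theta\|^2+(r-\rho)^2\big)+O_P(n^{-2/3})$$
uniformly near $B_n$, for every $\eta>0$. With (3), (8) and (9), it follows that for every $\eta>0$ there is a neighbourhood of $0$ on which, uniformly,
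$$(10)\qquad\big|H_n(\theta)-\beta\|\theta\|^2\big|\le\eta\|\theta\|^2+O_P(n^{-2/3}).$$

Let $\theta^\circ$ be the $\theta_J$ of least norm. By Lemma 5, $\theta^\circ=O_P(n^{-\alpha})$. Since $H_n(\hat\theta)\le H_n(\tilde\theta)\le H_n(\theta^\circ)$ and $\sup|G_n|=O_P(n^{-1/2})$, relation (8) shows that both estimators tend to $0$ in probability. So (10) applies to them.

(b) By Lemma 5 the points $n^\alpha\theta_J$ converge to a homogeneous Poisson process of intensity $f(0)/(p+1)!$. Its point of least norm has the law of $\zeta$, and almost surely the next point has strictly larger norm. Since $n^{-2/3}=o(n^{-2\alpha})$, (10) gives $\|\tilde\theta\|^2\le\|\theta^\circ\|^2+o_P(n^{-2\alpha})$. Hence $\tilde\theta=\theta^\circ$ with probability tending to one, and (b) follows.

(a) Now (10) shows that both estimators are $O_P(n^{-1/3})$. Consider the processes
$$(\tau,s)\mapsto n^{2/3}G_n\big(E(n^{-1/3}\tau,\rho+n^{-1/3}s)\big)$$
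on a compact set. They are empirical processes of VC classes, with envelope $n^{1/6}$ times the indicator of a shell of probability $O(n^{-1/3})$. Their increments have variance at most a constant times the distance between the arguments, and their covariances converge. By Theorem 2.11.22 of van der Vaart and Wellner (1996), they converge to a continuous Gaussian process.

By (9) we may put $s=0$ in (8). Thus, uniformly on compact sets and in law,
$$n^{2/3}H_n(n^{-1/3}\tau)\to\beta\|\tau\|^2-\mathbb G(\tau).$$
This is the cube-root limit behind the theorem of Davies (1992). If $\tau_1-\tau_2=(\mu,V)\ne0$, the variance of $\mathbb G(\tau_1)-\mathbb G(\tau_2)$ is a positive multiple of $\int|\mu'u-\rho_*u'Vu/2|\,d\sigma>0$. So the limit almost surely has at most one minimizer (Kim and Pollard 1990, Lemma 2.6).

Apply Lemma 5 with $\varepsilon=n^{-1/3}$ to finitely many small balls covering a large one. It follows that some $\theta_J$ lies within $o_P(n^{-1/3})$ of $\hat\theta$. By asymptotic equicontinuity,
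$$H_n(\tilde\theta)\le H_n(\theta_J)=H_n(\hat\theta)+o_P(n^{-2/3}).$$
In every joint subsequential limit, both $n^{1/3}\tilde\theta$ and $n^{1/3}\hat\theta$ therefore minimize the limit process, and so they coincide. **Q.E.D.**
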